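# Ensembles Are Enough: Asymptotically Optimal Learned Bloom Filters for Independent Feature Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble learned Bloom filter replaces one large learned oracle with several oracles, each reading its own group of features. We prove that this restriction costs asymptotically nothing when the groups are independent. Consider $n$ i.i.d. keys of $o(n)$ bits each, a fixed number $k$ of independent groups, a fixed false positive rate $F$, and a query distribution without heavy atoms. Then **every** filter, whatever model or data structure it uses, can be replaced by an ensemble with the same rate and at most $\epsilon+o(1)$ extra bits per key, model size included. The ensemble consists of jointly encoded per-group oracles with constant-size outputs, followed by space-optimal backup filters.

If the distributions of the groups are themselves drawn independently, the oracles can also be stored separately. A conjunction of independently built branches then matches any filter's expected saving over the classical space bound, provided its target rate is lowered to $(\epsilon F/12k)^k$. Separately trained oracles also match, on fresh keys, any single oracle of essentially the same total size. Correlation among the features of the keys costs at most their total correlation per key, and this is tight. The results are information-theoretic: they use public randomness, and the constructions are not efficient.

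## 1. Introduction

A Bloom filter (Bloom, 1970) answers membership queries on $n$ keys with no false negatives and a false positive rate (FPR) of $F$. For unstructured keys from a large universe, about $n\log(1/F)$ bits are necessary and sufficient (Carter et al., 1978). A learned Bloom filter (LBF) goes below this bound by storing a model, called the oracle, and repairing its errors with backup filters (Kraska et al., 2018; Mitzenmacher, 2018; Dai & Shrivastava, 2020).

The oracle competes with the backup filters for memory. Lin & Chen (2025) therefore proposed the ensemble learned Bloom filter (ELBF), in which several small oracles each have their own backup filter. They optimize this design over a given pool of oracles. In their experiments, oracles trained on disjoint groups of features outperform one large oracle trained on all of them.

Existing theory does not say whether this is the right way to spend the memory. The partitioned LBF (PLBF) of Vaidya et al. (2021) optimizes the backup filters of a fixed oracle. Sato & Matsui (2025) also optimize how many models of a given sequence to keep. Two lines of work do bound arbitrary data structures. Bercea et al. (2024) treat general key and query distributions, but access to these distributions is free. Guo & Li (2026) determine the exact space for uniformly random key sets, where there is nothing to learn. None of these results compares an ensemble with an arbitrary filter when knowledge of the data must be paid for in bits. We address the following question.

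> **Q**: When the features form independent groups, can a large oracle, or a data structure of any other kind, make better use of memory than an ensemble with one oracle per group?

For i.i.d. keys of length $o(n)$, fixed $k$ and $F$, and queries without heavy atoms, the answer is no, up to $\epsilon$ bits per key. We assume nothing about the distribution within a group or about the competing model class.

- **Ensembles match all filters** (Theorem 3.1). Any filter of $m$ bits yields an ensemble of $m+\epsilon n+O(d)$ bits with the same FPR, where $d$ is the item length. This holds on each workload individually. The oracles share one description.
- **A direct-sum theorem** (Theorem 3.4). Suppose the distributions of the groups are drawn independently. Then the conjunctive design of Lin & Chen, with a PLBF in each branch, attains any filter's saving at every FPR below $(\epsilon F/12k)^k$. At the original FPR, separately stored oracles lose $k\log\log(1/F)+O_k(1)$ bits per key as $F\to0$.
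- **Several oracles match one** (Theorem 3.5). Under the same independence, separately trained oracles match any single oracle on fresh keys, with essentially the same expected total size.
- **The price of correlation** (Theorem 4.1). If only the queries have independent groups, the loss per key is at most the total correlation of the key distribution.

Proposition 5.1 shows that this loss can occur. It also shows that the restrictions on query correlation and item length, and the lower FPR for conjunctions, cannot be dropped.

The main difficulty is that a filter may mix the groups arbitrarily and may overfit its model to the keys. We approximate each set that the filter could accept by an ensemble. We then show, one key at a time, that hashing can replace whatever the approximation misses.

The tools have known origins. The approximation is a strong regularity lemma (Frieze & Kannan, 1999; Alon et al., 2000), with partitions defined from samples in the manner of Goldreich et al. (1998). The key-by-key exchange follows Lindeberg's method (see Chatterjee, 2006). Selecting a model from a public random list follows Harsha et al. (2010). Splitting its cost across groups uses the superadditivity of information familiar from direct-sum theorems (Chakrabarti et al., 2001). Related additivity results hold for particular distributed testing problems (Wu & Watanabe, 2026).

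## 2. Technical Preliminaries

Logarithms are binary, and $P[f]$ denotes $\mathbb E_{x\sim P}f(x)$. Table 1 lists the main symbols.

*Table 1.* Main symbols.

| Symbol | Meaning |
|---|---|
| $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_k$ | universe of $d$-bit items with $k$ feature groups |
| $P,\ Q$ | key and query distributions |
| $x^1,\dots,x^n$ | keys, forming the set $\mathcal I$ |
| $O_i,\ G$ | oracle of group $i$, and table of backup rates |
| $g$ | backup rate assigned to an item |
| $\mathcal P_r$ | mixtures of at most $r$ product distributions on $\mathcal U$ |

The constant $C$ and the constants in $O(\cdot)$ depend only on $k,r,F,\epsilon$. They never depend on $n$, $d$, the distributions or the competing filter.

### 2.1. Arbitrary Filters

A *workload* is a pair $(P,Q)$. The keys are drawn i.i.d. from $P$, and queries are drawn from $Q$. The workload is *diffuse* if $\max_xQ(x)\le 1/(Cn)$. This holds, for example, when items carry a random identifier of $\omega(\log n)$ bits. It implies $\log n\le d$.

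A *filter scheme* is any decoder that maps a public random seed and a binary string to an accepted set $S\subseteq\mathcal U$. The decoder does not know the workload. The builder, who chooses the string, knows the workload and the keys. As with fully random hash functions, the seed is not charged.

**Definition 2.1.** A scheme *achieves* $(m,F)$ with probability $\epsilon$ on a workload if, with probability at least $\epsilon$ over the keys and the seed, some string of at most $m$ bits decodes to a set $S\supseteq\mathcal I$ with $Q(S\setminus\mathcal I)\le F$.

This covers all LBFs, with the model counted in the string. It also covers guarantees in expectation. By Markov's inequality, an $m$-bit filter with expected FPR $F$ achieves $(m,F/(1-\epsilon))$ with probability $\epsilon$.

### 2.2. Backup Filters

Suppose that each item $x$ is assigned a rate $g(x)\in[0,1]$. Define
$$w(g)=\sum_{j=1}^n\log\frac1{g(x^j)}.$$
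A backup structure of essentially $w(g)$ bits realizes these rates. Take public independent uniform values $h_a(x)\in[0,1]$ for $a=1,2,\dots$. Store the least $a$ such that $h_a(x^j)\le g(x^j)$ for every key, and accept $x$ if $h_a(x)\le g(x)$. Then $\mathbb E\,a\le2^{w(g)}$, and each non-key $x$ is accepted with probability $g(x)$. The expected FPR is therefore at most $Q[g]$.

An integer $a$ has a self-delimiting code of length at most
$$\log a+2\log(1+\log a)+1. \tag{1}$$
We neglect the logarithmic overhead of the backup structure and charge it $w(g)$ bits. This is the PLBF objective with space-optimal backup filters.

### 2.3. Standard Inequalities

We use three standard facts.

- For distributions $\Gamma,\Gamma'$ and a positive function $f$,
$$\Gamma[\log f]\le \mathrm{KL}(\Gamma\|\Gamma')+\log\Gamma'[f]. \tag{2}$$
- If changing one of $n$ independent inputs changes $Y$ by at most $\Lambda$, then each of the events $Y\ge\mathbb EY+t$ and $Y\le\mathbb EY-t$ has probability at most $\exp(-2t^2/(n\Lambda^2))$ (McDiarmid, 1989).
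- Sequences of length $n$ over $A$ symbols have at most $(n+1)^A$ empirical distributions. Each such distribution $\pi$ is shared by between $(n+1)^{-A}2^{nH(\pi)}$ and $2^{nH(\pi)}$ sequences (Cover & Thomas, 2006).

## 3. Ensembles with Independent Feature Groups

In this section $P$ and $Q$ are product distributions over the $k$ groups, unless stated otherwise.

### 3.1. Design

An *ensemble with $K$-bit oracles* consists of maps $O_i:\mathcal U_i\to\{0,1\}^K$ and a table $G$ with entries in $[0,1]$. It assigns the rates
$$g(x)=G\big(O_1(x_1),\dots,O_k(x_k)\big).$$
An *ensemble decoder* recovers the oracles and the table from the public seed and a prefix-free description $V$. The *cost* of the ensemble is $|V|+w(g)$, and its FPR is taken to be $Q[g]$.

The oracles are *separately stored* if $V$ contains $k$ disjoint strings, the $i$-th of which determines $O_i$ on its own. The ensemble is *conjunctive* if $g(x)=\prod_i g_i(x_i)$, where $g_i\in[0,1]$ depends only on $O_i(x_i)$. In that case each group has its own PLBF, called a branch, and an item must pass every branch. The ELBF of Lin & Chen and its sandwiched variant are conjunctive ensembles with one-bit oracles.

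### 3.2. Optimality among All Filters

**Theorem 3.1.** *Fix $k\ge2$ and $F,\epsilon\in(0,1)$. There is a constant $C$ such that, for all $n$ and $\mathcal U$, every filter scheme has an associated ensemble decoder with $C$-bit oracles and the following property.*

*Suppose the scheme achieves $(m,F)$ with probability $\epsilon$ on a diffuse product workload. Then on that workload one can build an ensemble with FPR at most $F$ and cost at most*
$$m+\epsilon n+Cd.$$
*The cost bound holds in expectation and with probability at least $1-2^{1-n/C}$. Each oracle is evaluated by at most $C$ queries to a single filter of the given scheme.*

The proof, in Appendix B, rests on two lemmas. For a parameter $\eta$, let $\mathcal E_K^\eta$ be the set of rate functions with $K$-bit oracles and values in $[\eta,1]$.

**Lemma 3.2 (Approximation).** *For all $k,r\ge1$ and $\eta\in(0,1)$ there are integers $J$ and $K_1\le\dots\le K_J$ with the following property. For every $s:\mathcal U\to[\eta,1]$ and all $P',Q\in\mathcal P_r$, there are a level $l\le J$ and a function $g\in\mathcal E^\eta_{K_l}$ such that:*

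1. *$\big|\Gamma[(s-g)/h]\big|\le\eta$ for $\Gamma\in\{P',Q\}$ and every convex combination $h$ of members of $\mathcal E^\eta_{K_l}$.*
2. *Given access to $s$, the oracles and table of $g$ are specified by $O(d)$ bits of advice, without knowledge of $P'$ or $Q$. Each oracle evaluation makes $O(1)$ calls to $s$.*

*The constants depend only on $k,r,\eta$.*

The proof is in Appendix A. Part 1 is much stronger than agreement of $s$ and $g$ in expectation. It allows $h$ to mix the ensembles obtained from all the sets that a scheme could accept, which is what the next lemma requires.

**Lemma 3.3 (Replacement).** *Let $\mu$ be a nonzero finite measure on a finite set of indices $z$, and let $s_z,g_z:\mathcal U\to[\eta,1]$. Suppose that $P'[(s_z-g_z)/h]\le\eta$ for every $z$ and every convex combination $h$ of the functions $g_{z'}$. For keys drawn i.i.d. from any distribution $P$, put*
$$Z_s=\sum_z\mu(z)\prod_{j}s_z(x^j),\qquad Z_g=\sum_z\mu(z)\prod_jg_z(x^j).$$
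*Then $\mathbb E\log Z_g\ge\mathbb E\log Z_s-n\,\mathrm{KL}(P\|P')-n\log(1+\eta)$.*

*Proof.* Let $Z_j$ use $g_z$ on the first $j$ keys and $s_z$ on the others, so that $Z_0=Z_s$ and $Z_n=Z_g$. Condition on all keys except $x^j$, and define the probability vector
$$\nu(z)\propto\mu(z)\prod_{a<j}g_z(x^a)\prod_{a>j}s_z(x^a).$$
With $f=\sum_z\nu(z)s_z$ and $h=\sum_z\nu(z)g_z$, we have $Z_{j-1}/Z_j=f(x^j)/h(x^j)$. The hypothesis gives
$$P'[f/h]=1+\sum_z\nu(z)\,P'[(s_z-g_z)/h]\le1+\eta.$$
By (2), $\mathbb E\log(Z_{j-1}/Z_j)\le\mathrm{KL}(P\|P')+\log(1+\eta)$. Summing over $j$ proves the claim. ∎

To see how the lemmas combine, let $\mu$ be the law of the set accepted by a random $m$-bit string. The existence of a filter makes $Z_s$ at least about $2^{-m}$, and the lemmas transfer this bound to $Z_g$. So for some $b$, about a $2^{b-m}$ fraction of the strings yield oracles that need only $b$ backup bits. Naming one of them in a public random list takes about $m-b$ bits.

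### 3.3. Separately Stored Oracles

A shared description lets the oracles share information. To study separate storage, we assume that the groups have none to share. A *random product workload* is $\sigma=(\sigma_1,\dots,\sigma_k)$, where the pairs $\sigma_i=(P_i,Q_i)$ are drawn independently from arbitrary finitely supported priors, and $P=\bigotimes_iP_i$, $Q=\bigotimes_iQ_i$. Decoders know the priors but not $\sigma$. Expectations below include the draw of $\sigma$.

**Theorem 3.4.** *Fix $k\ge2$ and $F,\epsilon\in(0,1)$. Suppose that every realization $\sigma$ of a random product workload is diffuse, and that a filter scheme achieves $(m(\sigma),F)$ on it with probability $\epsilon$. Put $\bar m=\mathbb E\,m(\sigma)$.*

*(a) For every $F_0\le(\epsilon F/12k)^k$, there is a conjunctive ensemble with separately stored $C$-bit oracles, FPR at most $F_0$, and expected cost at most*
$$\bar m+n\log(F/F_0)+\epsilon n+Cd.$$
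*The oracle and rates of branch $i$ are chosen from $\sigma_i$ and the $i$-th components of the keys alone.*

*(b) There is an ensemble with jointly chosen, separately stored oracles, FPR at most $F$, and expected cost at most*
$$\bar m+n\big(k\log\log(24k/F)+2k+2\big)+Cd.$$
*Each oracle outputs an integer score, and the rate depends only on the sum of the scores.*

To interpret (a), write $\bar m=n(\log(1/F)-\Delta)$, so that the given filter saves $\Delta$ bits per key over the classical bound. The conjunctive ensemble then costs at most $n(\log(1/F_0)-\Delta+\epsilon)+Cd$. Thus any saving available to a data structure that sees all the groups is available, at small FPR, as a sum of $k$ single-group savings.

The next theorem compares with a single oracle evaluated on fresh keys. Here a public decoder maps a prefix-free description $W$ to rates $f_W:\mathcal U\to[0,1]$. The string $W$ may depend on $\sigma$ in any randomized way, for instance through a training sample. The FPR is $Q[f_W]$, and the expected backup cost per fresh key is $P[\log(1/f_W)]$.

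**Theorem 3.5.** *Fix $k\ge2$ and $\epsilon\in(0,1)$. For every random product workload and every such oracle with $\mathbb E|W|=L$, there is an ensemble with separately stored $C$-bit oracles that always satisfies*
$$Q[g]\le Q[f_W]+\epsilon,\qquad P[\log(1/g)]\le P[\log(1/f_W)]+\epsilon.$$
*Its expected description length is at most $L+2k\log(1+L)+Cd$. Each $O_i$ is selected from at most $C$ candidates computed from $\sigma_i$ alone.*

This justifies the procedure of Lin & Chen, in which a pool is trained group by group and a selection is then made from it. With suitable pools, the procedure is as good as training one large oracle. Both theorems, proved in Appendices C and D, use the following lemma.

**Lemma 3.6 (Splitting).** *Let $\mathbf O$ and $\omega$ be finite random variables, and let $\theta(\mathbf O,\omega)$ take values in a finite set $\Theta$. Let $\mathbf O^1,\mathbf O^2,\dots$ be i.i.d. copies of $\mathbf O$, independent of $(\mathbf O,\omega)$. Let $a$ be the least index with $\theta(\mathbf O^a,\omega)=\theta(\mathbf O,\omega)$. Then*
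$$\mathbb E\log a\le I(\mathbf O;\omega)+\log|\Theta|.$$

*Proof.* Given $\omega$, let $p$ and $q$ be the laws of $\theta=\theta(\mathbf O,\omega)$ and $\theta(\mathbf O^1,\omega)$, respectively. Given $\omega$ and $\theta$, the index $a$ has mean $1/q(\theta)$. Hence
$$\mathbb E\log a\le\mathbb E\log(1/q(\theta))=\mathbb E\,\mathrm{KL}(p\|q)+H(\theta\mid\omega).$$
The first term is at most $I(\mathbf O;\omega)$ by data processing, and the second is at most $\log|\Theta|$. ∎

## 4. Ensembles with Correlated Feature Groups

The class $\mathcal P_r$ describes groups that are independent given a hidden label with $r$ values, such as the family to which a file belongs. For an arbitrary key distribution, define
$$\tau_r(P)=\min_{P'\in\mathcal P_r}\mathrm{KL}(P\|P').$$
In particular, $\tau_1(P)$ is the total correlation of the groups. For two groups it is their mutual information.

**Theorem 4.1.** *Fix $r\ge1$. Theorem 3.1 holds for all diffuse workloads with $Q\in\mathcal P_r$ and arbitrary $P$, with $C$ also depending on $r$ and with the cost bound*
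$$m+n\,\tau_r(P)+\epsilon n+Cd.$$

Thus correlation through a bounded hidden label is asymptotically free. The label is never observed, and the decoder need not know the mixture. Theorem 3.1 is the case $r=1$ with $\tau_1(P)=0$.

## 5. Limits of the Results

**Proposition 5.1.** *Fix $K$ and let $n\to\infty$. The following examples have diffuse workloads. Each lower bound holds with probability $1-o(1)$, for every ensemble decoder with $K$-bit oracles and all its ensembles with FPR at most $F$.*

1. ***Correlated keys.** For $k=2$ and fixed $F<1/2$, there is a workload with $d=o(n)$, $Q$ uniform and $\tau_1(P)\le1$ on which a filter uses $n(\log(1/F)-1)+o(n)$ bits. Ensembles cost at least $n\log(1/F)-o(n)$.*
2. ***Correlated queries.** For $k=2$ and fixed $F<1/2$, there is a workload with $d=o(n)$, $P$ uniform and $\tau_1(Q)\le1+o(1)$ on which a filter uses $\frac n2\log(1/F)+o(n)$ bits. Ensembles cost at least $n\log(1/F)-o(n)$.*
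3. ***Long items.** For $k=2$, $F=1/2$ and $d=2n$, there is a family of product workloads served by one filter of zero bits. Each ensemble decoder costs at least $n-o(n)$ on some workload in the family.*
4. ***Conjunctions.** For fixed $k$ and $p\in(0,1)$, there is a product workload with $d=o(n)$ on which, for each fixed $F$, an ensemble costs $p^kn\log(1/F)+o(n)$. Conjunctive ensembles cost at least $pn\log(1/F)-o(n)$.*

The proof is in Appendix E. Part 1 shows that the coefficient of $\tau_r(P)$ in Theorem 4.1 is optimal. Part 2 shows that correlation of the queries cannot be charged in the same way. Part 3 shows that the dependence on $d$ in Theorem 3.1 cannot be removed.

In part 4, a conjunction at rate $F_0$ saves at most $(1-p)\log(1/F_0)$ bits per key, while a general ensemble at rate $F$ saves $(1-p^k)\log(1/F)$. Letting $p\to1$ shows that the exponent $k$ in Theorem 3.4(a) is optimal.

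## 6. Conclusion

For independent feature groups and items of length $o(n)$, one oracle per group followed by hashing is asymptotically as compact as any filter, in the setting of Theorem 3.1. Features from different groups need only interact through a table of constant size.

Our proofs give a constant $C$ that is doubly exponential in a polynomial of $(2r)^k/(\epsilon F)$, and they use exhaustive search. The resulting oracles need not belong to a standard class such as decision trees. We have also not proved that separate storage is free against arbitrary filters at the *same* FPR. Whether the loss in Theorem 3.4(b) can be reduced to $\epsilon$ bits per key remains open.

## A. Proof of Lemma 3.2

Write each of $P'$ and $Q$ as a mixture of $r$ product distributions. Let $R_i$ be the average of the marginals on $\mathcal U_i$ of these $2r$ components, and put $R=\bigotimes_iR_i$. Norms are taken in $L^2(R)$.

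Let $\mathcal E_K$ be the set of functions $G(O_1(x_1),\dots,O_k(x_k))$ with $K$-bit oracles and an arbitrary real table. By concatenating oracles, any pointwise function of a member of $\mathcal E_K$ and a member of $\mathcal E_{K'}$ lies in $\mathcal E_{K+K'}$. Set
$$A=(2r)^k,\quad\beta=\frac{\eta^2}{6A},\quad t=\lceil3\eta^{-6}\rceil,\quad c=\Big\lceil\log\frac{3kA}{\eta^2}\Big\rceil,\quad J=\lceil\beta^{-2}\rceil,$$
and define $K_1=1$ and $K_{l+1}=(t+1)K_l+c$.

**Choosing the level.** Let $e(K)=\min_{g\in\mathcal E_K}\|s-g\|^2$. This is nonincreasing in $K$ and lies in $[0,1]$, so some $l\le J$ satisfies $e(K_l)-e(K_{l+1})\le\beta^2$. Write $K=K_l$.

Take a minimizer in $\mathcal E_K$ whose table consists of the conditional means of $s$, with the value $\eta$ on cells of measure zero. Round the entries to a fixed grid in $[\eta,1]$, moving each by at most $\beta$. Call the resulting table $G$. By Pythagoras' theorem, the squared error is now at most $e(K)+\beta^2$.

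**Making the oracles describable.** For $i=1,\dots,k$ in turn, we replace $O_i$ while keeping $G$ and the other current oracles $O_{-i}$ fixed. For $y\in\{0,1\}^K$, define
$$\ell(x_i,y)=\mathbb E_{u\sim R}\big(s(x_i,u_{-i})-G(y,O_{-i}(u_{-i}))\big)^2,$$
where $y$ occupies position $i$ of the table. Since $R$ is a product, the current squared error is $\mathbb E_{x_i\sim R_i}\ell(x_i,O_i(x_i))$.

Draw $N=\lceil4^Kk^2\beta^{-4}\rceil$ independent items $u$ from $R$, and let $\hat\ell$ be the corresponding empirical average. The new oracle outputs the first $y$ minimizing $\hat\ell(x_i,y)$. For each $x_i$, this increases $\ell$ by at most $2\max_y|\hat\ell-\ell|$. The averaged terms lie in $[0,1]$, so this increase has expectation at most $2^K/\sqrt N\le\beta^2/k$.

Fix a sample for which the squared error grows by at most $\beta^2/k$. Store its items and their current labels $O_{-i}(u_{-i})$. These data and $G$ allow the new oracle to be evaluated with $N$ calls to $s$, without reference to any other oracle.

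After $k$ replacements we have a function $g\in\mathcal E_K^\eta$. The advice consists of $l$, $G$ and $kN$ labelled items, which proves part 2. Moreover,
$$\|s-g\|^2\le e(K_l)+2\beta^2\le e(K_{l+1})+3\beta^2.$$

**Bounding the residual.** Let $\phi\in\mathcal E_{tK+c}$ satisfy $|\phi|\le1$, and put $\lambda=R[(s-g)\phi]$. Since $g+\lambda\phi\in\mathcal E_{K_{l+1}}$,
$$e(K_{l+1})\le\|s-g-\lambda\phi\|^2\le\|s-g\|^2-\lambda^2.$$
Therefore
$$|R[(s-g)\phi]|\le2\beta. \tag{3}$$

It suffices to prove part 1 when $\Gamma$ is one of the $2r$ product components. Its density with respect to $R$ is $\rho=\prod_i\rho_i(x_i)$, with $0\le\rho_i\le2r$. Round each $\rho_i$ to one of $2^c$ values in $[0,2r]$, with error at most $2r2^{-c}$. The product $\tilde\rho$ of the rounded factors lies in $\mathcal E_c$ and satisfies $0\le\tilde\rho\le A$ and $|\rho-\tilde\rho|\le kA2^{-c}$.

Let $h$ be a convex combination of members of $\mathcal E_K^\eta$. Sample $t$ members independently according to its weights, and let $\hat h$ be their average. Then $\tilde\rho/\hat h$ lies in $\mathcal E_{tK+c}$ and is bounded by $A/\eta$. By (3) and $|s-g|\le1$,
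$$\big|\Gamma[(s-g)/\hat h]\big|\le\frac{2\beta A}{\eta}+\frac{kA2^{-c}}{\eta}\le\frac{2\eta}3.$$
For each $x$, we also have $\mathbb E|1/h(x)-1/\hat h(x)|\le1/(2\eta^2\sqrt t)\le\eta/3$. Averaging over $\hat h$ proves part 1. ∎

## B. Proof of Theorems 3.1 and 4.1

Put $\eta=\epsilon F/10$ and $\Lambda=\log(1/\eta)$. Let $P'\in\mathcal P_r$ attain $\tau=\tau_r(P)$. Comparison with the uniform distribution gives $\tau\le d$.

The constant table $G\equiv F$ costs $n\log(1/F)+O(1)$. We may therefore assume that $m$ is an integer at most $n\log(1/F)$.

**Step 1: the filter makes $Z_s$ large.** Let $\mu$ be the law of the accepted set when the seed is drawn as usual and the string is uniform among all strings of at most $m$ bits. This law does not depend on the workload.

Call $S$ *admissible* if $Q(S)\le F+\eta$. Diffuseness gives $Q(\mathcal I)\le\eta$ when $C\ge1/\eta$, so every set witnessing Definition 2.1 is admissible. With probability at least $\epsilon/2$ over the keys, the scheme succeeds with probability at least $\epsilon/2$ over the seed. For such keys,
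$$\mu\{S\text{ admissible}:S\supseteq\mathcal I\}\ge\epsilon2^{-m-2}.$$

For each admissible $S$, apply Lemma 3.2 to $s_S=\max(\mathbf 1_S,\eta)$, $P'$ and $Q$. This gives a level and a function $g_S$, neither of which depends on the keys. Put $\gamma=\epsilon/(4J)$. By two applications of the pigeonhole principle, there is a fixed level whose family $\mathcal G$ of admissible sets satisfies
$$\Pr\big[\mu\{S\in\mathcal G:S\supseteq\mathcal I\}\ge\gamma2^{-m}\big]\ge\gamma.$$
Define $Z_s$ and $Z_g$ as in Lemma 3.3, using the restriction of $\mu$ to $\mathcal G$. Then $\Pr[Z_s\ge\gamma2^{-m}]\ge\gamma$.

**Step 2: $Z_g$ is large.** Changing one key changes $\log Z_s$ or $\log Z_g$ by at most $\Lambda$. McDiarmid's inequality gives
$$\mathbb E\log Z_s\ge-m-\log(1/\gamma)-\Lambda\sqrt{\tfrac n2\ln(1/\gamma)}\ge-m-\eta n-O(1).$$
All functions $g_S$ with $S\in\mathcal G$ have the same level, so Lemma 3.2 supplies the hypothesis of Lemma 3.3. Apply that lemma with $\log(1+\eta)\le2\eta$, and then McDiarmid's inequality again. Except with probability $\exp(-2\eta^2n/\Lambda^2)$,
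$$\log(1/Z_g)\le m+n\tau+4\eta n+O(1). \tag{4}$$

**Step 3: encoding.** For each $m$, the public seed supplies an i.i.d. list $S_1,S_2,\dots$ from $\mu$, each entry given as a seed and a string. For integers $0\le b\le n\Lambda$, let $\mu_b$ be the mass of those $S\in\mathcal G$ with $b\le w(g_S)<b+1$. Since $Z_g\le\sum_b\mu_b2^{-b}$, some $b$ satisfies
$$\mu_b2^{-b}\ge Z_g/(n\Lambda+1).$$
Let $a$ be the first index for which $S_a$ is in this class. Its mean is $1/\mu_b$, so $a\le2^{\eta n}/\mu_b$ except with probability $2^{-\eta n}$. Together with (4), this gives
$$\log a+w(g_{S_a})\le m+n\tau+5\eta n+O(\log n).$$
The description consists of $m$, $a$ and the advice for $S_a$. By (1), its length is $\log a+O(d)$. The decoder evaluates the oracles by querying $S_a$.

**Step 4: the FPR.** Lemma 3.2 with $h\equiv1$ gives $Q[g_{S_a}]\le Q[s_{S_a}]+\eta\le F+3\eta$. Multiply the table by $F/(F+3\eta)$. The FPR is now at most $F$, and the cost grows by at most $5\eta n/F$. The total cost is at most
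$$m+n\tau+10\eta n/F+O(d)=m+n\tau+\epsilon n+O(d).$$

If either exceptional event occurs, the builder uses the constant table. This has probability at most $2^{1-n/C}$ for large enough $C$, and adds $O(1)$ to the expected cost. ∎

## C. Proof of Theorem 3.4

Apply Theorem 3.1 with $\epsilon/2$ to each realization of $\sigma$. Let $V$ be the description and $\mathbf O=(O_1,\dots,O_k,G)$ the decoded ensemble, with outputs padded to a common length $K=O(1)$.

Let $\mathbf x$ be the sequence of keys, and let $X_i$ be the multiset of their $i$-th components. The variables $\omega_i=(\sigma_i,X_i)$ are independent. Write $\omega=(\omega_1,\dots,\omega_k)$.

Let $\pi$ be the empirical distribution of the output vectors of the oracles on the keys. Its marginal $\pi_i$ is determined by $(\mathbf O,\omega_i)$. Put
$$T=\mathrm{KL}\Big(\pi\,\Big\|\bigotimes_i\pi_i\Big)=\sum_iH(\pi_i)-H(\pi).$$

**Splitting the description length.** The description is prefix-free and the seed is independent of $(\sigma,\mathbf x)$. By the chain rule and the independence of the $\omega_i$,
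$$\mathbb E|V|\ge I(\mathbf O;\sigma,\mathbf x)\ge\sum_iI(\mathbf O;\omega_i)+I(\mathbf O;\mathbf x\mid\omega).$$

Given $\omega$, the $k$ columns of $\mathbf x$ are independent uniform orderings of the multisets $X_i$. For a fixed ensemble, the $k$ output sequences are therefore independent, and each is uniform among the sequences with its empirical distribution. By Section 2.3, a particular $\pi$ occurs with probability at most $(n+1)^{k2^K}2^{-nT}$.

Consequently $2^{nT}$ has expectation $(n+1)^{O(1)}$ when $\mathbf O$ and $\mathbf x$ are made conditionally independent given $\omega$. Inequality (2) yields $I(\mathbf O;\mathbf x\mid\omega)\ge n\,\mathbb ET-O(\log n)$. Since $w(g)=n\,\pi[\log(1/G)]$, we obtain
$$\sum_iI(\mathbf O;\omega_i)+n\,\mathbb E\big[T+\pi[\log(1/G)]\big]\le\bar m+\epsilon n/2+O(d). \tag{5}$$

**Per-group likelihood ratios.** Fix $0<\delta\le1/(2k)$. Let $\hat Q_i(y)$ be $Q_i(O_i=y)$ rounded up to a multiple of $\delta2^{-K}$. Define
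$$\tilde Q_i=\hat Q_i+\delta\pi_i,\qquad\rho_i=\pi_i/\tilde Q_i,$$
with $\rho_i=0$ where $\pi_i=0$. Then $\rho_i\le1/\delta$ and $Q_i[\rho_i(O_i)]\le1$. Both bounds hold for any oracle with the same pair $(\pi_i,\hat Q_i)$, and this pair can be written in $O(\log n)$ bits.

Each $\tilde Q_i$ dominates the law of $O_i$ under $Q_i$ and has mass at most $1+2\delta$. Since $G\le1$,
$$\sum_yG(y)\prod_i\tilde Q_i(y_i)\le F+(1+2\delta)^k-1\le F+4k\delta.$$
On the support of $\pi$, define
$$u=\log\frac{\pi}{\prod_i\pi_i},\qquad v=\log\frac{F\pi}{G\prod_i\tilde Q_i},\qquad b=\log\frac1F-\sum_i\log\rho_i.$$
Then $\pi[u]=T$, and
$$u+\log(1/G)=v+b,\qquad\pi[2^{-u}]\le1,\qquad\pi[2^{-v}]\le1+4k\delta/F. \tag{6}$$

**Part (a).** Take $\delta=\epsilon F/(12k)$. Jensen's inequality gives $\pi[v]\ge-\log(1+\epsilon/3)\ge-\epsilon/2$. Hence
$$T+\pi[\log(1/G)]\ge\pi[b]-\epsilon/2.$$

For each $i$, apply Lemma 3.6 to $(\mathbf O,\omega_i)$ with $\theta_i=(\pi_i,\hat Q_i)$ and a separate public list. Branch $i$ stores the resulting index and $\theta_i$, and uses the $i$-th oracle of that list entry. We have $\mathbb E|V|=O(n+d)$, because $m$ may be capped at $n\log(1/F)$. So by (1), this description has expected length at most $I(\mathbf O;\omega_i)+O(d)$.

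Give the branch the rates $F_0^{1/k}\rho_i$. They are at most one because $F_0^{1/k}\le\delta$. Each branch has FPR at most $F_0^{1/k}$. Since $Q$ is a product and the backups use independent hash functions, the conjunction has FPR at most $F_0$. The backups cost $n\log(F/F_0)+n\,\pi[b]$ in total. Adding the descriptions and using (5) proves the bound.

Finally, the cost of branch $i$ depends only on $\omega_i$, its list and $\theta_i$. The branch can therefore choose the cheapest value of $\theta_i$ occurring in its list, without consulting the other groups. This can only reduce the cost.

**Part (b).** Take $\delta=F/(12k)$, and define the score
$$\zeta_i(x_i)=\max\{0,\lfloor\log\rho_i(O_i(x_i))\rfloor\}.$$
It takes at most $\log(2/\delta)$ values. It satisfies $Q_i[2^{\zeta_i}]\le2$, since $2^{\zeta_i}\le1+\rho_i(O_i)$.

Let $\theta_i$ consist of $(\pi_i,\hat Q_i)$ and the scores of the elements of $X_i$ in sorted order. Lemma 3.6 supplies an oracle with the same pair $(\pi_i,\hat Q_i)$ and the same score on every key. We store only its index and that pair. The expected length is at most
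$$I(\mathbf O;\omega_i)+n\log\log(2/\delta)+O(d).$$

Use the rates $g=\min\{1,F2^{\sum_i\zeta_i-k}\}$. Independence under $Q$ gives $Q[g]\le F$. Since $\zeta_i\ge\log\rho_i-1$, each key costs at most $b_++2k$ backup bits, where $b_+=\max(b,0)$.

By (6) and $G\le1$,
$$u+\log(1/G)\ge\max(u,v+b)\ge b_++\min(u,v).$$
Jensen's inequality gives
$$\pi[\min(u,v)]\ge-\log\pi[2^{-u}+2^{-v}]\ge-\log(7/3).$$
Hence $\pi[b_+]\le T+\pi[\log(1/G)]+\log(7/3)$. Combining these bounds with (5), and using $\log(7/3)+\epsilon/2<2$, proves (b). ∎

## D. Proof of Theorem 3.5

Put $\eta=\epsilon/3$. For each outcome $(\sigma,W)$, apply Lemma 3.2 to $s=\max(f_W,\eta)$, $P$ and $Q$. Taking $h\equiv1$ gives $Q[g]\le Q[f_W]+2\eta$. Taking $h=g$ gives
$$P[\log(s/g)]\le\log P[s/g]\le\log(1+\eta)\le2\eta.$$
Thus $P[\log(1/g)]\le P[\log(1/f_W)]+2\eta$.

Let $\mathbf O$ be this ensemble, with outputs padded to $K=O(1)$ bits and all table entries in $[\eta,1]$. It is determined by $W$ and $O(d)$ bits of advice. Since the $\sigma_i$ are independent,
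$$\sum_iI(\mathbf O;\sigma_i)\le I(\mathbf O;\sigma)\le L+O(d).$$

Put $\delta=\eta/(k\log(1/\eta))$. Let $\theta_i$ record the laws of $O_i$ under $P_i$ and $Q_i$, with each probability rounded down to a multiple of $\delta2^{-K}$. It has $O(1)$ possible values.

Apply Lemma 3.6 with $\omega=\sigma_i$ to replace each oracle by one with the same $\theta_i$, and keep the table. Each joint output law changes by at most $k\delta$ in $\ell_1$. Hence $Q[g]$ and $P[\log(1/g)]$ each change by at most $\eta$, which gives the two required inequalities.

By (1) and Jensen's inequality, the $k$ indices and the table have expected total length at most $L+2k\log(1+L)+O(d)$. The candidates for group $i$ are the first list entries with each value of $\theta_i$. They depend only on $\sigma_i$ and the public list. ∎

## E. Proof of Proposition 5.1

Fix the seed, and consider any set of descriptions, chosen independently of the keys, whose rate functions satisfy $P[g_V]\le\alpha$. By Kraft's inequality,
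$$\mathbb E\sum_V2^{-|V|-w(g_V)}\le\alpha^n.$$
By Markov's inequality, with probability at least $1-1/n$ all of them satisfy
$$|V|+w(g_V)\ge n\log(1/\alpha)-\log n. \tag{7}$$

In parts 1–3, take $\mathcal U_1=\mathcal U_2=\mathbb F_2^q$. Let $U$ be uniform on $\mathcal U$, and put $\chi(x)=(-1)^{\langle x_1,x_2\rangle}$ and $S_0=\{\chi=1\}$. Then $U(S_0)=\frac12+2^{-q-1}$.

The matrix $\chi$ has operator norm $2^{q/2}$, so $|U[\chi\mathbf 1_{A\times B}]|\le2^{-q/2}$ for every rectangle $A\times B$. Summing over the cells of an ensemble gives
$$|U[\chi g]|\le4^K2^{-q/2}. \tag{8}$$

**Part 1.** Take $q=\lceil\log^2n\rceil$ and $Q=U$, and let $P$ be uniform on $S_0$. Then $\tau_1(P)\le\mathrm{KL}(P\|U)\le1$. Intersecting $S_0$ with a backup filter of rate $F/U(S_0)$ gives the upper bound. By (8),
$$P[g]\le U[(1+\chi)g]\le Q[g]+o(1),$$
and (7) gives the lower bound.

**Part 2.** Take the same $q$ and $P=U$, and let $Q$ be uniform outside $S_0$. Then $\tau_1(Q)\le\mathrm{KL}(Q\|U)=1+o(1)$. For the upper bound, accept all of $S_0$ and store the remaining $n/2+o(n)$ keys at rate $F$. By (8),
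$$Q[g]\ge U[(1-\chi)g]\ge P[g]-o(1),$$
and (7) gives the lower bound.

**Part 3.** Take $q=n$. For each $a\ne0$, let $x_2=a$ under both distributions. Let $x_1$ be uniform on $\mathbb F_2^n$ under $Q$, and uniform on $a^\perp$ under $P$. Accepting $S_0$ takes no memory and has FPR at most $1/2$.

Call $a$ *useful* for a description if the indicator of some cell of $O_1$ has a Fourier coefficient at $a$ larger than $2^{-K}/n$ in absolute value. By Parseval's identity, each description has at most $4^Kn^2$ useful values. If $a$ is not useful, then $P[g]\le Q[g]+1/n$.

At most $2^{n-\sqrt n}$ descriptions have length at most $n-\sqrt n$. By averaging, there is an $a$ that, with probability $1-o(1)$ over the seed, is useful for none of them. On this workload, (7) shows that short descriptions with FPR at most $1/2$ cost at least $n-O(\log n)$. All other descriptions already have length above $n-\sqrt n$.

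**Part 4.** Split each $\mathcal U_i=\{0,1\}^{\lceil\log^2n\rceil}$ into two halves, and let $Q_i$ be uniform on the first. Let $P_i$ draw uniformly from the first half with probability $p$, and from the second otherwise. Assign rate $F$ to items whose components all lie in the first halves, and rate one to all other items. This ensemble costs $p^kn\log(1/F)+o(n)$ with high probability.

For the lower bound, condition on which components of the keys lie in the first halves. With probability $1-o(1)$, each group has at least $n_0=pn-o(n)$ such components. Select $n_0$ of them in each group. They are independent samples from the respective $Q_i$.

For a conjunctive ensemble with $Q[g]\le F$, bounding all other factors by one gives
$$\mathbb E\prod_jg(x^j)\le\prod_iQ_i[g_i]^{n_0}=Q[g]^{n_0}\le F^{n_0}.$$
The argument for (7) now gives cost at least $n_0\log(1/F)-\log n$. ∎
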